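# A direct proof of the directional subdifferential estimates for the value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Ye estimated the directional limiting and singular subdifferentials of the value function of a set-constrained parametric program by directional multipliers, and deduced a condition for directional Lipschitz continuity. We prove these results from the definitions, without subdifferential calculus. Both estimates, under all four of their hypotheses on the solution map, come from minimizing one quadratic penalty function. Their assumption of geometric derivability or directional differentiability is not needed. An example shows that the Dini derivatives of the value function in the statements must be understood in the Hadamard sense.

## 1. Introduction

This paper concerns the family of programs
$$
(P_x)\qquad \min_{y\in\mathbb R^m}\ f(x,y)\quad\text{s.t.}\quad P(x,y)\in\Gamma ,
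$$
indexed by $x\in\mathbb R^n$. The maps $f:\mathbb R^{n+m}\to\mathbb R$ and $P:\mathbb R^{n+m}\to\mathbb R^p$ are locally Lipschitz, and $\Gamma\subseteq\mathbb R^p$ is closed. We write $V(x)$ for the optimal value of $(P_x)$, with $\inf\emptyset=+\infty$, and $S(x)$ for its solution set.

Estimates of the subgradients of $V$ by Lagrange multipliers were given by Gauvin and Dubeau [9] for smooth programs, by Clarke [7] for additive perturbations of nonsmooth programs, and by Lucet and Ye [13] for programs with variational inequality constraints. Directional limiting subdifferentials are due to Ginchev and Mordukhovich [11] and Gfrerer [10]. Benko, Gfrerer and Outrata [5, Theorem 4.2] and Benko and Mehlitz [6, Section 5.2] estimated them for abstract marginal functions. Bai and Ye [1] treated smooth nonlinear programs, and in [2, Theorems 3.1–3.3] they obtained estimates in terms of $f$, $P$ and $\Gamma$ for the general problem $(P_x)$ under metric subregularity. These three theorems are our subject.

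The proof in [2] uses the limiting sum rule, a closedness property of directional subdifferentials, an Abadie-type formula for the tangent cone, and a directional chain rule. The chain rule is assembled from the coderivative calculus of [5], which rests on fuzzy optimality conditions. The argument is carried out in two cases for each of the two subdifferentials. The recent extension to Asplund spaces by Mao and Ye [14] also proceeds through preimage, scalarization, chain and sum rules.

We use none of these results. We give $f$, $P$ and $\Gamma$ one variable each and tie the three variables together by a quadratic penalty with explicit weights. A single inequality, (5) below, then bounds the multipliers, keeps the minimizer in the interior and preserves the direction. Minimality in the three variables gives the three parts of the multiplier condition. Criticality of the direction is read off from one difference quotient, so the derivability assumption of [2] disappears.

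The ingredients are classical. Quadratic penalties were used to prove multiplier rules by McShane [15], and for nonsmooth programs and their value functions by Ye and Zhang [16] and Guo, Ye and Zhang [12]. Duplicating a variable is the usual device for proving the fuzzy sum rule [8, Chapter 1]. Inequality (4) is Clarke's exact penalization argument [7], used as in [5, Theorem 3.1]. The choice of direction in Step 1 follows [2, 5]. Our contribution is to combine them in one minimization that replaces the calculus.

One convention needs attention. Definition 2.7 of [2] takes Dini derivatives along rays, whereas the proofs and Example 3.1 of [2] use them in the Hadamard sense, as does the later paper [3]. We use the Hadamard sense. With derivatives along rays all three theorems would be false, as Example 3.1 below shows.

Section 2 contains the definitions and two elementary lemmas. Section 3 proves the estimates and the Lipschitz criterion. Section 4 records two special cases.

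## 2. Preliminaries and preliminary results

Norms are Euclidean, $\mathbb S$ is the unit sphere, and $\mathcal B_r(z)$ is the closed ball with center $z$ and radius $r$. The notation $t_k\downarrow0$ means $0<t_k\to0$. We write $z^k\xrightarrow{h}\bar z$ if $z^k=\bar z+t_kh^k$ for some $t_k\downarrow0$ and $h^k\to h$. We put $F:=P^{-1}(\Gamma)$, a closed subset of $\mathbb R^{n+m}$.

**Definition 2.1 (Tangent and Normal Cones).** Let $\bar q\in\Gamma$. The tangent cone $T_\Gamma(\bar q)$ consists of those $d$ for which $q^k\xrightarrow{d}\bar q$ for some $q^k\in\Gamma$. The regular normal cone $\widehat N_\Gamma(\bar q)$ consists of those $\lambda$ with $\langle\lambda,q-\bar q\rangle\le o(\|q-\bar q\|)$ for $q\in\Gamma$. The directional normal cone $N_\Gamma(\bar q;d)$ consists of the limits of sequences $\lambda^k\in\widehat N_\Gamma(q^k)$ with $q^k\in\Gamma$ and $q^k\xrightarrow{d}\bar q$.

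**Definition 2.2 (Subdifferentials).** Let the extended-real-valued function $g$ be finite at $\bar z$. Its regular subdifferential is
$$
\widehat\partial g(\bar z):=\{\xi\mid g(z)\ge g(\bar z)+\langle\xi,z-\bar z\rangle+o(\|z-\bar z\|)\}.
$$
Consider all sequences $z^k\xrightarrow{h}\bar z$ and $\xi^k\in\widehat\partial g(z^k)$ with $g(z^k)\to g(\bar z)$. The limits of $\xi^k$ form the directional limiting subdifferential $\partial g(\bar z;h)$. The limits of $\alpha_k\xi^k$ with $\alpha_k\downarrow0$ form the directional singular subdifferential $\partial^\infty g(\bar z;h)$. We write $\partial^1:=\partial$ and $\partial^0:=\partial^\infty$.

**Definition 2.3 (Directional Derivatives).** The Dini derivatives of $g$ in the Hadamard sense are
$$
g'_-(\bar z;h):=\liminf_{t\downarrow0,\ h'\to h}\frac{g(\bar z+th')-g(\bar z)}{t},\qquad
g'_+(\bar z;h):=\limsup_{t\downarrow0,\ h'\to h}\frac{g(\bar z+th')-g(\bar z)}{t}.
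$$
For a locally Lipschitz function such as $f$, fixing $h'=h$ does not change them. The graphical derivative $DP(\bar z)(h)$ is the set of limits of $(P(\bar z+t_kh^k)-P(\bar z))/t_k$ with $t_k\downarrow0$ and $h^k\to h$.

**Definition 2.4 (Directional Continuity and Lipschitz Continuity).** A neighborhood of $\bar z$ in direction $h$ is a set of the form
$$
\bar z+\big\{z\ \big|\ \|z\|<\varepsilon,\ \big\|\,\|h\|z-\|z\|h\,\big\|\le\delta\|z\|\|h\|\big\},\qquad \varepsilon,\delta>0 .
$$
Every sequence $z^k\xrightarrow{h}\bar z$ eventually lies in it. The function $g$ is Lipschitz around $\bar z$ in direction $h$ if it is Lipschitz on such a set. It is continuous at $\bar z$ in direction $h$ if $g(z^k)\to g(\bar z)$ whenever $z^k\xrightarrow{h}\bar z$.

**Definition 2.5 (Metric Subregularity).** Let $\bar z\in F$. The map $\Psi(z):=\Gamma-P(z)$ is metrically subregular at $(\bar z,0)$ if there is $\kappa>0$ such that, for all $z$ near $\bar z$,
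$$
\operatorname{dist}(z,F)\le\kappa\operatorname{dist}(P(z),\Gamma).\tag{1}
$$

Two facts are immediate from the definitions. First, the regular subgradients of an $L$-Lipschitz function have norm at most $L$. Second, if $\psi$ is differentiable at $z$ and $g+\psi$ has a finite local minimum there, then $-\nabla\psi(z)\in\widehat\partial g(z)$. Likewise $-\nabla\psi(q)\in\widehat N_\Gamma(q)$ if $q$ minimizes $\psi$ over $\Gamma$. We call the second fact Fermat's rule.

The next two lemmas are well known, and we include their proofs.

**Lemma 2.1.** *Let $g$ be continuous near $z$, let $\varepsilon,\rho>0$, and suppose that*
$$
g(z')\ge g(z)+\langle b,z'-z\rangle-\varepsilon\|z'-z\|\quad\text{for all $z'$ near $z$.}
$$
*Then there are $\tilde z\in\mathcal B_\rho(z)$ and $\tilde b\in\widehat\partial g(\tilde z)$ with $\|\tilde b-b\|\le2\varepsilon$.*

**Proof.** Decrease $\rho$ so that the hypotheses hold on $\mathcal B_\rho(z)$. Let $\tilde z$ minimize $g(z')-\langle b,z'\rangle+\frac{2\varepsilon}{\rho}\|z'-z\|^2$ on this ball. Comparison with $z'=z$ gives $\|\tilde z-z\|\le\rho/2$. By Fermat's rule we may take $\tilde b:=b-\frac{4\varepsilon}{\rho}(\tilde z-z)$. ∎

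The second lemma (cf. [8, Chapter 1]) is used only for the Lipschitz criterion.

**Lemma 2.2.** *Let $g$ be finite and lower semicontinuous on an open convex set $U$, and let $M>0$. If all regular subgradients of $g$ at points of $U$ have norm less than $M$, then $g$ is $M$-Lipschitz on $U$.*

**Proof.** Let $\mathcal B_{2\rho}(a)\subseteq U$, and minimize
$$
g(x)+M\|x-a\|+c\max\{\|x-a\|-\rho,0\}^2
$$
on this ball. Since $g$ is bounded below there, for large $c>0$ the minimizer is an interior point. It must be $a$, since otherwise Fermat's rule would give a regular subgradient of norm at least $M$. Hence $g(a)\le g(x)+M\|x-a\|$ for $x\in\mathcal B_\rho(a)$. One $\rho$ serves for all points $a$ of a given segment in $U$. Divide the segment into pieces of length at most $\rho$ and add the inequalities. ∎

## 3. Directional subdifferentials of the value function

Fix a point $\bar x$ with $V(\bar x)$ finite and a direction $u\in\mathbb R^n$. The following notions are those used in [2]; see also [1, 4, 5].

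**Definition 3.1 (Directional Properties of the Solution Map).** The directional solution set $S(\bar x;u)$ consists of those $y\in S(\bar x)$ that are limits of some $y^k\in S(x^k)$ with $x^k\xrightarrow{u}\bar x$. Each property below is understood in direction $u$.

- *Restricted inf-compactness* holds at $\bar x$ with the compact set $\Omega_u$ if there are $\varepsilon>0$ and a neighborhood of $\bar x$ in direction $u$ on which $V(x)<V(\bar x)+\varepsilon$ implies $S(x)\cap\Omega_u\ne\emptyset$.
- $S$ is *inner calm\** at $\bar x$ if there is $c>0$ such that, for every $x^k\xrightarrow{u}\bar x$, there are $y\in\mathbb R^m$ and, along a subsequence, $y^k\in S(x^k)$ with $\|y^k-y\|\le c\|x^k-\bar x\|$.
- $S$ is *inner semicontinuous* at $(\bar x,\bar y)$, where $\bar y\in S(\bar x)$, if for every $x^k\xrightarrow{u}\bar x$ there are $y^k\in S(x^k)$, for large $k$, with $y^k\to\bar y$. It is *inner calm* there if one can also require $\|y^k-\bar y\|\le c\|x^k-\bar x\|$ with a fixed $c>0$.

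**Definition 3.2 (Critical Directions and Multipliers).** Let $y\in S(\bar x)$, $\bar z:=(\bar x,y)$ and $u'\in\mathbb R^n$. The set $\mathcal C(\bar x,y;u')$ consists of those $v\in\mathbb R^m$ for which $h:=(u',v)$ satisfies
$$
DP(\bar z)(h)\cap T_\Gamma(P(\bar z))\ne\emptyset,\qquad f'_-(\bar z;h)\le V'_+(\bar x;u'),\qquad V'_-(\bar x;u')\le f'_+(\bar z;h).
$$
For $K\subseteq\mathbb R^m$ and $\alpha\in\{0,1\}$, the set $M^\alpha_{u'}(\bar x,y;K)$ consists of the pairs $(\zeta,\lambda)$ such that
$$
(\zeta,0)\in\alpha\,\partial f(\bar z;h)+\partial\langle\lambda,P\rangle(\bar z;h),\qquad\lambda\in N_\Gamma(P(\bar z);d)\tag{2}
$$
for some $h=(u',v)$ with $v\in K$ and some $d\in DP(\bar z)(h)$. We abbreviate
$$
\begin{aligned}
A^\alpha(y)&:=\{\zeta\mid(\zeta,\lambda)\in M^\alpha_u(\bar x,y;\mathcal C(\bar x,y;u))\text{ for some }\lambda\},\\
A^\alpha_0(y)&:=\{\zeta\mid(\zeta,\lambda)\in M^\alpha_0(\bar x,y;\mathcal C(\bar x,y;0)\cap\mathbb S)\text{ for some }\lambda\}.
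\end{aligned}
$$

We consider the four hypotheses of [2], each with its own set $Y$ of solutions.

- **(i)** Restricted inf-compactness holds at $\bar x$ in direction $u$ with the set $\Omega_u$, and $Y:=S(\bar x;u)\cap\Omega_u$.
- **(ii)** $S$ is inner calm\* at $\bar x$ in direction $u$, and $Y:=S(\bar x;u)$.
- **(iii)** $S$ is inner semicontinuous at $(\bar x,\bar y)$ in direction $u$, and $Y:=\{\bar y\}$.
- **(iv)** $S$ is inner calm at $(\bar x,\bar y)$ in direction $u$, and $Y:=\{\bar y\}$.

**Lemma 3.1.** *Assume one of (i)–(iv). Let $x^k\xrightarrow{u}\bar x$ and $\limsup_kV(x^k)\le V(\bar x)$. Then, along a subsequence, $V(x^k)\to V(\bar x)$ and there are $y^k\in S(x^k)$ converging to some $y\in Y$. Under (ii) or (iv) one can also require $\|y^k-y\|\le c\|x^k-\bar x\|$.*

**Proof.** Each hypothesis provides, along a subsequence, solutions $y^k\in S(x^k)$ with a limit $y$. This limit lies in $\Omega_u$ under (i) and equals $\bar y$ under (iii) and (iv). The stated rate holds under (ii) and (iv). Since $F$ is closed,
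$$
V(\bar x)\le f(\bar x,y)=\lim_kV(x^k)\le V(\bar x).
$$
Thus $V(x^k)\to V(\bar x)$ and $y\in S(\bar x;u)$. ∎

The next theorem contains [2, Theorem 3.1] as the case $\alpha=1$ and [2, Theorem 3.2] as the case $\alpha=0$.

**Theorem 3.1.** *Assume one of (i)–(iv), and let $\Psi$ be metrically subregular at $(\bar x,y,0)$ for every $y\in Y$. Then, for $\alpha=0,1$,*
$$
\partial^\alpha V(\bar x;u)\subseteq Z^\alpha:=
\begin{cases}
\displaystyle\bigcup_{y\in Y}\big(A^\alpha(y)\cup A_0^\alpha(y)\big)&\text{under (i) or (iii)},\\[3mm]
\displaystyle\bigcup_{y\in Y}A^\alpha(y)&\text{under (ii) or (iv)}.
\end{cases}
$$
*Under (iii) or (iv), $V$ is also continuous at $\bar x$ in direction $u$.*

**Proof.** The last assertion holds because $V(x^k)=f(x^k,y^k)\to f(\bar x,\bar y)=V(\bar x)$ for the sequences in Definition 3.1.

Let $\zeta\in\partial^\alpha V(\bar x;u)$. There are $x^k=\bar x+t_ku^k$ with $t_k\downarrow0$, $u^k\to u$ and $V(x^k)\to V(\bar x)$, together with $\zeta^k\in\widehat\partial V(x^k)$ and $\alpha_k>0$, such that
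$$
\alpha_k\to\alpha,\qquad \xi^k:=(\alpha_k\zeta^k,0)\to(\zeta,0).
$$
We pass to subsequences without relabeling. Take $y^k\to y\in Y$ from Lemma 3.1, and put $z^k:=(x^k,y^k)$ and $\bar z:=(\bar x,y)$.

*Step 1: the direction.* If $(y^k-y)/t_k$ is bounded, as it is under (ii) and (iv), put $s_k:=t_k$. Otherwise we may assume that $\|y^k-y\|/t_k\to\infty$, and we put $s_k:=\|y^k-y\|$. Since $P$ and $f$ are locally Lipschitz, along a subsequence there are finite limits
$$
\frac{z^k-\bar z}{s_k}\to h=(u',v),\qquad
\frac{P(z^k)-P(\bar z)}{s_k}\to d,\qquad
\frac{f(z^k)-f(\bar z)}{s_k}=\frac{V(x^k)-V(\bar x)}{s_k}\to\mu.\tag{3}
$$
In the first alternative $u'=u$. In the second, $u'=0$ and $v\in\mathbb S$. By (3), $d\in DP(\bar z)(h)\cap T_\Gamma(P(\bar z))$, and
$$
f'_-(\bar z;h)\le\mu\le V'_+(\bar x;u'),\qquad V'_-(\bar x;u')\le\mu\le f'_+(\bar z;h).
$$
So $v\in\mathcal C(\bar x,y;u')$. It remains to find $\lambda$ satisfying (2) for these $h$ and $d$.

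*Step 2: the penalty function.* Put
$$
\varphi_k(z):=\alpha_k\big(f(z)-f(z^k)\big)-\langle\xi^k,z-z^k\rangle .
$$
Choose an open neighborhood $O$ of $\bar z$ on which (1) holds and on which $f$, $P$ and all $\varphi_k$ have a common Lipschitz constant $L$. We may assume that $z^k\in O$. For $z=(x,y')\in F$ we have $f(z)\ge V(x)$, with equality at $z^k$. Therefore
$$
\varphi_k(z)\ge\alpha_k\big(V(x)-V(x^k)-\langle\zeta^k,x-x^k\rangle\big).
$$
As $\zeta^k\in\widehat\partial V(x^k)$, there is $r_k\in(0,s_k]$ such that $\mathcal B_{2r_k}(z^k)\subseteq O$ and $\varphi_k\ge-r_k/k$ on $F\cap\mathcal B_{2r_k}(z^k)$.

Let $w,z\in B^k:=\mathcal B_{r_k}(z^k)$ and $q\in\Gamma$, and let $\pi$ be a point of $F$ nearest to $z$. Then $\pi\in\mathcal B_{2r_k}(z^k)$ because $z^k\in F$, and $\|z-\pi\|\le\kappa\|P(z)-q\|$ by (1). Hence
$$
\varphi_k(w)\ge\varphi_k(\pi)-L\|w-\pi\|\ge-\frac{r_k}{k}-L\|w-z\|-L\kappa\|P(z)-q\|.\tag{4}
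$$

The function
$$
\Phi_k(w,z,q):=\varphi_k(w)+\frac1{2r_k}\Big(\|w-z^k\|^2+k\|w-z\|^2+k\|P(z)-q\|^2\Big)
$$
is continuous, and coercive in $q$. So it has a minimizer $(w^k,\hat z^k,q^k)$ on $B^k\times B^k\times\Gamma$. Define
$$
e^k:=\frac{w^k-z^k}{r_k},\qquad b^k:=\frac{k(w^k-\hat z^k)}{r_k},\qquad\lambda^k:=\frac{k(P(\hat z^k)-q^k)}{r_k}.
$$
The minimum is at most $\Phi_k(z^k,z^k,P(z^k))=0$. Inserting (4) and multiplying by $2k/r_k$, we get
$$
k\|e^k\|^2+\|b^k\|^2+\|\lambda^k\|^2\le2+2L\|b^k\|+2L\kappa\|\lambda^k\|.\tag{5}
$$
Thus $b^k$ and $\lambda^k$ are bounded and $e^k\to0$. We may assume that $b^k\to b$ and $\lambda^k\to\lambda$.

It follows that $w^k-z^k$, $\hat z^k-z^k$ and $q^k-P(z^k)$ are all $o(r_k)$. In particular, $w^k$ and $\hat z^k$ are interior points of $B^k$ for large $k$. Since $r_k\le s_k$, (3) gives
$$
\frac{w^k-\bar z}{s_k}\to h,\qquad\frac{\hat z^k-\bar z}{s_k}\to h,\qquad\frac{q^k-P(\bar z)}{s_k}\to d.\tag{6}
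$$

*Step 3: minimality in each variable.* Fermat's rule in $q$ gives $\lambda^k\in\widehat N_\Gamma(q^k)$. By (6), $\lambda\in N_\Gamma(P(\bar z);d)$.

Fermat's rule in $w$ gives $\xi^k=\alpha_ka^k+e^k+b^k$ with $a^k\in\widehat\partial f(w^k)$. As $\|a^k\|\le L$, we may assume that $a^k\to a$. Then $(\zeta,0)=\alpha a+b$, and $a\in\partial f(\bar z;h)$ by (6).

Minimality in $z$ says, after expanding the squares, that for $z\in B^k$,
$$
\langle\lambda^k,P(z)-P(\hat z^k)\rangle\ge\langle b^k,z-\hat z^k\rangle-\frac{k}{2r_k}\Big(\|z-\hat z^k\|^2+\|P(z)-P(\hat z^k)\|^2\Big).
$$
For fixed $k$ the last term is $O(\|z-\hat z^k\|^2)$. So Lemma 2.1 applies to $g=\langle\lambda,P\rangle$ at $\hat z^k$, with the vector $b^k$, $\varepsilon=L\|\lambda^k-\lambda\|+1/k$ and $\rho=s_k/k$. It yields $\tilde z^k=\hat z^k+o(s_k)$ and $\tilde b^k\in\widehat\partial\langle\lambda,P\rangle(\tilde z^k)$ with $\tilde b^k\to b$. By (6), $b\in\partial\langle\lambda,P\rangle(\bar z;h)$. This proves (2). ∎

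**Remark 3.1.** For $u\ne0$, [2] assumes in addition that $\Gamma$ is geometrically derivable or that $P$ is directionally differentiable. Neither was used above. Moreover, (1) was applied only on $B^k$, and we are free to take $r_k\le s_k/k$. It therefore suffices that, for each $y\in Y$ and each direction $h$ entering $Z^\alpha$, (1) hold on a neighborhood of $(\bar x,y)$ in direction $h$. Directional subregularity is also the assumption used in [5, 14].

The following example shows why the derivatives of $V$ in Definition 3.2 cannot be taken along rays.

**Example 3.1.** Let $n=2$, $m=1$, $f(x,y)=y$, $P(x,y)=(x,y)$ and
$$
\Gamma=(\mathbb R^2\times\{0\})\cup\{(t,t^2,-t)\mid t\ge0\}.
$$
Take $\bar x=0$, $\bar y=0$ and $u=(1,0)$. Then $V(t,t^2)=-t$ for $t\ge0$, and $V=0$ elsewhere. Since $S(x)=\{V(x)\}$ and $|V(x)|\le\|x\|$, all of (i)–(iv) hold with $Y=\{0\}$, and $V$ is continuous at $0$. The map $P$ is smooth, and (1) holds with $\kappa=1$.

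Along rays, the derivatives of $V$ at $0$ in the directions $u$ and $0$ vanish. With that reading, $\mathcal C(0,0;u)=\mathcal C(0,0;0)=\{0\}$. Since $N_\Gamma(0;(1,0,0))=\{(0,0)\}\times\mathbb R$, we would get $Z^1=Z^0=\{0\}$. However,
$$
\widehat\partial V(t,t^2)=\{\zeta\mid\zeta_1+2t\zeta_2=-1\}\qquad(t>0),
$$
so $(-1,0)\in\partial V(0;u)$ and $(0,1)\in\partial^\infty V(0;u)$. Comparing $V(t,t^2)$ with $V(t,0)$ also shows that $V$ is not Lipschitz in direction $u$. In the Hadamard sense $V'_-(0;u)=-1$, and the missing direction $v=-1$ is critical.

**Remark 3.2.** If $V$ is Lipschitz around $\bar x$ in direction $u$, Step 1 works for derivatives along rays as well. Indeed, $V(x^k)=V(\bar x+t_ku)+o(t_k)$ in the first alternative, and $\mu=0$ in the second. Theorem 3.1 then holds under either reading.

We now deduce the Lipschitz criterion [2, Theorem 3.3].

**Theorem 3.2.** *Let the assumptions of Theorem 3.1 hold. Under (i) or (ii) with $u\ne0$, assume also that $V$ is continuous at $\bar x$ in direction $u$. If $Z^0\subseteq\{0\}$, then $V$ is Lipschitz around $\bar x$ in direction $u$, and*
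$$
\emptyset\ne\partial V(\bar x;u)\subseteq Z^1 .
$$

**Proof.** For $k\ge1$ let
$$
U_k:=\{\bar x+tu'\mid 0<t<1/k,\ \|u'-u\|<1/k\}.
$$
This set is open and convex, and $U_k\cup\{\bar x\}$ contains a neighborhood of $\bar x$ in direction $u$. We claim that, for some $k$, every $x\in U_k$ with $V(x)<V(\bar x)+1/k$ has two properties:

- (a) $S(x)$ contains a point of norm at most $k$;
- (b) every element of $\widehat\partial V(x)$ has norm less than $k$.

Otherwise choose a counterexample $x^k$ for each $k$. By Lemma 3.1, along a subsequence $V(x^k)\to V(\bar x)$ and $x^k$ satisfies (a). So there are $\zeta^k\in\widehat\partial V(x^k)$ with $\|\zeta^k\|\ge k$. A cluster point of $\zeta^k/\|\zeta^k\|$ is then a unit vector in $\partial^\infty V(\bar x;u)\subseteq Z^0$, a contradiction.

Fix such a $k$, and put $\gamma:=V(\bar x)+1/k$ and $W:=\min\{V,\gamma\}$. By (a),
$$
W(x)=\min\Big\{\gamma,\ \inf\{f(x,y)\mid(x,y)\in F,\ \|y\|\le k\}\Big\}\qquad(x\in U_k).
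$$
By compactness, $W$ is therefore finite and lower semicontinuous on $U_k$. If $V(x)<\gamma$, then $\widehat\partial W(x)\subseteq\widehat\partial V(x)$, because $W\le V$ with equality at $x$. Otherwise $x$ maximizes $W$, and $\widehat\partial W(x)\subseteq\{0\}$. By (b) and Lemma 2.2, $W$ is $k$-Lipschitz on $U_k$.

The same holds on $U_k\cup\{\bar x\}$: for $u=0$ we have $\bar x\in U_k$, and for $u\ne0$ directional continuity gives $W(\bar x+tu)\to W(\bar x)$ as $t\downarrow0$. At the points of $U_k\cup\{\bar x\}$ with $\|x-\bar x\|<1/k^2$ it follows that $W(x)<\gamma$, and so $W(x)=V(x)$. Hence $V$ is Lipschitz around $\bar x$ in direction $u$.

Finally, for large $j$ apply Lemma 2.1 to $V$ at $\bar x+u/j\in U_k$, with $b=0$, $\varepsilon=k$ and $\rho=1/j^2$. It gives regular subgradients of norm at most $2k$ at points $\tilde x^j\xrightarrow{u}\bar x$, and $V(\tilde x^j)\to V(\bar x)$. A cluster point of these subgradients lies in $\partial V(\bar x;u)$. The inclusion in $Z^1$ is Theorem 3.1. ∎

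## 4. Application to special cases

We close with the form these results take in two settings considered in [2, Section 4].

### 4.1. Smooth case

Let $f$ and $P$ be continuously differentiable. Their directional subdifferentials and graphical derivatives are then singletons, and (2) becomes
$$
\zeta=\alpha\nabla_xf(\bar z)+\nabla_xP(\bar z)^T\lambda,\qquad
0=\alpha\nabla_yf(\bar z)+\nabla_yP(\bar z)^T\lambda,\qquad
\lambda\in N_\Gamma\big(P(\bar z);\nabla P(\bar z)h\big).
$$
Theorem 3.2 thus gives [2, Proposition 4.1], with the derivatives of $V$ as in Definition 2.3.

### 4.2. Additive perturbations

Let $f$ depend only on $y$, and let $P(x,y)=x+Q(y)$ with $Q$ locally Lipschitz. For every $q\in\Gamma$ the point $(q-Q(y),y)$ lies in $F$, so (1) holds everywhere with $\kappa=1$. The $x$-component of (2) reads $\zeta=\lambda$. Under any one of (i)–(iv), every element of $\partial^\alpha V(\bar x;u)$ is therefore itself a directional multiplier, with no further assumption on $Q$ or on the closed set $\Gamma$.
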